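\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\qv}{\langle M\rangle}
\newcommand{\ccal}{\mathfrak c_{\rm cal}}
\newcommand{\pen}{{\rm pen}}
\title{A Short Proof of the Adaptive Risk Bound for I.I.D. Paths of a Martingale Driven Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Marie's risk bound on the adaptive projection least squares estimator of $J_0$ in the model $dZ_t=J_0(t)d\qv_t+dM_t$, where $\qv$ is deterministic. One linear combination of the loss and of the selection criterion has an explicit exponential moment, which decays geometrically with the dimension. Jensen's inequality then gives the theorem, with no chaining, concentration inequality or maximal inequality. The argument covers every penalty constant larger than $1$, and this range cannot be extended. For the penalty constants covered by the original proof, it gives the leading constant $3$ and no remainder term.
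\end{abstract}

\section{Introduction}

Since the works of Akaike \cite{AKAIKE73} and Mallows \cite{MALLOWS73}, penalization has been a standard way to choose the dimension of a least squares estimator. Nonasymptotic guarantees can be found in Kneip \cite{KNEIP94} for ordered smoothers, in Birg\'e and Massart \cite{BM01} for general Gaussian models, and in Comte and Genon-Catalot \cite{CGC20} for independent copies of a diffusion process. The subject of this note is a result of the same family, due to Marie \cite{MARIE21}.

Let $M\neq0$ be a continuous, square integrable martingale on $[0,T]$, with $M_0=0$ and with a deterministic quadratic variation. The data are $N$ independent copies $Z^1,\dots,Z^N$ of
\begin{equation}\label{model}
Z_t=\int_0^tJ_0(s)d\qv_s+M_t;\quad t\in[0,T],
\end{equation}
and $J_0\in\mathbb L^2([0,T],d\qv_t)$ is to be estimated. A least squares estimator $\widehat J_{m,N}$ is computed on a space of dimension $m$, and $\widehat m$ is selected with the penalty $\ccal m/N$. The main theorem of \cite{MARIE21} (see Section 3 there) bounds the risk of $\widehat J_{\widehat m,N}$ by a constant times the best penalized risk of the $\widehat J_{m,N}$'s, plus a term of order $1/N$. Its proof compares two models, introduces the supremum of the noise on a unit sphere, and controls this supremum by chaining. It requires $\ccal$ to exceed a threshold which is larger than $8$.

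Model \eqref{model} is Gaussian, so the theorem can also be deduced, for every $\ccal>1$, from the model selection theorem of \cite{BM01}. The usual proofs of the latter (see Massart \cite{MASSART07}, Chapter 4, and Giraud \cite{GIRAUD15}, Chapter 2) isolate the noise terms by Young's inequality, bound their tails by Gaussian concentration, sum over the models and integrate the tails. One may also start from the exact decomposition of the criterion, whose random part consists of a chi-square term and a linear term, and control each of them uniformly in $m$. This is done with deviation inequalities in Arlot \cite{ARLOT19}, Section 2, and, for nested spaces, with maximal inequalities for exponential martingales in Golubev \cite{GOLUBEV12}, Lemma 2.

The proof below keeps this classical decomposition, but needs no separate control of its terms and no tail probability. If $L_m$ is the rescaled loss and $C_m$ the rescaled and recentered criterion, a direct computation gives
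\[
\E[\exp(\lambda^2L_m-\lambda C_m)]\leqslant q^m
\]
for some $\lambda>0$ and $q<1$. The theorem follows from Jensen's inequality, because $\widehat m$ minimizes $C_m$.

The idea of summing exponential moments of ``loss minus criterion'' belongs to the minimum description length literature: see Barron and Cover \cite{BC91}, Li \cite{LI99} and Zhang \cite{ZHANG06}. There, one sums or integrates over deterministic candidates, and a linear model is handled through a prior or a discretization. For instance, Chatterjee and Barron \cite{CB14} combine a discretization with the Laplace transform of the chi-square distribution, and obtain a penalty carrying a logarithmic factor. Exponential moments of the projected noise are also central in Belitser and Nurushev \cite{BN19}. What is proposed here is to apply the Barron--Cover device to the least squares estimators themselves, with one term per model. I am not aware of an earlier proof of this form.

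Section \ref{section_estimator} defines the estimator and computes its loss and the value of the objective function. Section \ref{section_risk} proves the theorem, and then shows that the condition $\ccal>1$ is necessary. No result of the papers above is used.

\medskip\noindent
{\bf Notations:}
\begin{itemize}
\item $\mathbb H:=\mathbb L^2([0,T],d\qv_t)$, with scalar product $\langle.,.\rangle_{\qv}$ and norm $\|.\|_{\qv}$.
\item $\|.\|_2$ is the norm of $\mathbb L^2([0,T],dt)$, and $\|.\|_{\infty,T}$ is the uniform norm on $[0,T]$.
\item $p_S^\perp$ is the orthogonal projection onto a closed subspace $S$ of a Hilbert space.
\end{itemize}

\section{The projection least squares estimator of $J_0$}\label{section_estimator}

The two assumptions on $M$ are those of \cite{MARIE21}. The first one is in force throughout the note.

\begin{assumption}\label{A1}
The quadratic variation $\qv$ is deterministic.
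\end{assumption}

\noindent
The second one is stronger, and only serves to pass from $\|.\|_{\qv}$ to $\|.\|_2$.

\begin{assumption}\label{A2}
One has $d\qv_t=\mu(t)dt$, where $\mu\in C^0((0,T];\mathbb R_+)$ is deterministic and $\mu^{-1}=1/\mu$ extends to a continuous function from $[0,T]$ into $\mathbb R_+$.
\end{assumption}

\subsection{The objective function and its noise}

Let $M^i$ be the copy of $M$ driving $Z^i$. For $J,f\in\mathbb H$, set
\[
\gamma_N(J):=\|J\|_{\qv}^2-\frac2N\sum_{i=1}^N\int_0^TJ(s)dZ_s^i
\quad\text{and}\quad
\xi(f):=\frac1{\sqrt N}\sum_{i=1}^N\int_0^Tf(s)dM_s^i.
\]
By \eqref{model}, $\gamma_N(J)=\|J\|_{\qv}^2-2\langle J,J_0\rangle_{\qv}-2N^{-1/2}\xi(J)$, and thus
\begin{equation}\label{contrast}
N(\gamma_N(J)-\gamma_N(J_0))=\|h\|_{\qv}^2-2\xi(h)
\quad\text{with}\quad h=\sqrt N(J-J_0).
\end{equation}
As usual, on a finite-dimensional space, the stochastic integrals are defined on a basis and extended by linearity. So, \eqref{contrast} may be evaluated at a random element of such a space.

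Let us recall why the noise is Gaussian. For $f\in\mathbb H$ and $X_t:=\int_0^tf(s)dM_s$, It\^o's formula shows that $\exp({\rm i}X_t+\langle X\rangle_t/2)$ is a local martingale. Since $\langle X\rangle_T=\|f\|_{\qv}^2$ is deterministic, this local martingale is bounded, and then $\E[e^{{\rm i}X_T}]=\exp(-\|f\|_{\qv}^2/2)$. By independence of the $M^i$'s, $\E[e^{{\rm i}\xi(f)}]$ has the same value. Applying this to the linear combinations of $f_1,\dots,f_k\in\mathbb H$ gives:
\begin{equation}\label{gaussian}
\text{if the $f_j$'s are pairwise orthogonal, the $\xi(f_j)$'s are independent and }
\xi(f_j)\sim\mathcal N(0,\|f_j\|_{\qv}^2).
\end{equation}

\subsection{The estimator and its loss}

For each $m\in\{1,\dots,N\}$, let $\mathcal S_m$ be a space spanned by $m$ linearly independent continuous functions on $[0,T]$. In \cite{MARIE21} these spaces are nested, which will not be needed. We regard $\mathcal S_m$ as a subspace of $\mathbb H$, where its dimension is $d_m\leqslant m$, with equality when $\qv$ is strictly increasing. The least squares estimator is
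\[
\widehat J_{m,N}:=\arg\min_{J\in\mathcal S_m}\gamma_N(J).
\]
Take a basis $(\psi_1,\dots,\psi_{d_m})$ of $\mathcal S_m$ which is orthonormal in $\mathbb H$, and set
\[
r_m:=\sqrt N(J_0-p_{\mathcal S_m}^\perp(J_0)),\qquad
B_m:=\|r_m\|_{\qv}^2,\qquad
V_m:=\sum_{j=1}^{d_m}\xi(\psi_j)^2.
\]
Thus $B_m/N=\min_{J\in\mathcal S_m}\|J-J_0\|_{\qv}^2$ is the squared bias. The next identities are the usual ones of Gaussian regression (compare with \cite{ARLOT19}, Equations (5) and (6)).

\begin{proposition}\label{decomposition}
Under Assumption \ref{A1}, the variables $V_m\sim\chi^2(d_m)$ and $\xi(r_m)\sim\mathcal N(0,B_m)$ are independent, and
\[
N\|\widehat J_{m,N}-J_0\|_{\qv}^2=B_m+V_m,\qquad
N(\gamma_N(\widehat J_{m,N})-\gamma_N(J_0))=B_m+2\xi(r_m)-V_m.
\]
\end{proposition}

\begin{proof}
The first claim is \eqref{gaussian} for the orthogonal family $(\psi_1,\dots,\psi_{d_m},r_m)$. As $J$ ranges over $\mathcal S_m$, the function $h$ of \eqref{contrast} ranges over the functions $\sum_ju_j\psi_j-r_m$ with $u\in\mathbb R^{d_m}$, and
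\[
\|h\|_{\qv}^2-2\xi(h)=B_m+2\xi(r_m)+\sum_{j=1}^{d_m}(u_j^2-2u_j\xi(\psi_j)).
\]
The minimum is reached exactly at $u_j=\xi(\psi_j)$, which gives both identities.
\end{proof}

\section{Risk bound on the adaptive estimator}\label{section_risk}

Let $\mathcal M_N$ be a nonempty subset of $\{1,\dots,N\}$, and consider
\[
\widehat m\in\arg\min_{m\in\mathcal M_N}\{\gamma_N(\widehat J_{m,N})+\pen(m)\}
\quad\text{with}\quad\pen(m):=\ccal\frac mN,
\]
ties being broken in any measurable way. Inequalities \eqref{main_1} and \eqref{main_2} below are the two assertions of the main theorem of \cite{MARIE21}.

\begin{theorem}\label{main}
Let $\ccal>1$. There is a constant $\mathfrak c>0$, depending on $\ccal$ only, such that under Assumption \ref{A1},
\begin{equation}\label{main_1}
\E[\|\widehat J_{\widehat m,N}-J_0\|_{\qv}^2]\leqslant
\mathfrak c\left(\min_{m\in\mathcal M_N}\{\E[\|\widehat J_{m,N}-J_0\|_{\qv}^2]+\pen(m)\}+\frac1N\right),
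\end{equation}
and under Assumption \ref{A2}, with $\mathcal S_m(\mu):=\{\mu^{1/2}J:J\in\mathcal S_m\}\subset\mathbb L^2([0,T],dt)$,
\begin{multline}\label{main_2}
\E[\|\widehat J_{\widehat m,N}-J_0\|_2^2]\\
\leqslant\mathfrak c\|\mu^{-1}\|_{\infty,T}
\left(\min_{m\in\mathcal M_N}\left\{\|p_{\mathcal S_m(\mu)}^\perp(\mu^{1/2}J_0)-\mu^{1/2}J_0\|_2^2+(2+\ccal)\frac mN\right\}+\frac1N\right).
\end{multline}
\end{theorem}

\noindent
The proof uses one exponential moment of the rescaled loss and criterion
\[
L_m:=N\|\widehat J_{m,N}-J_0\|_{\qv}^2
\quad\text{and}\quad
C_m:=N(\gamma_N(\widehat J_{m,N})-\gamma_N(J_0)+\pen(m)).
\]

\begin{lemma}\label{laplace}
For every $\lambda\in(0,1/3]$ and every $m\in\mathcal M_N$,
\[
\E[e^{\lambda^2L_m-\lambda C_m}]\leqslant q(\lambda)^m
\quad\text{with}\quad
q(\lambda):=\frac{e^{-\lambda\ccal}}{\sqrt{1-2\lambda-2\lambda^2}}.
\]
\end{lemma}

\begin{proof}
By Proposition \ref{decomposition},
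\[
\lambda^2L_m-\lambda C_m=(\lambda+\lambda^2)V_m-2\lambda\xi(r_m)+(\lambda^2-\lambda)B_m-\lambda\ccal m,
\]
and the two random terms are independent. Since $\E[e^{sV_m}]=(1-2s)^{-d_m/2}$ for $s<1/2$, and $\E[e^{-2\lambda\xi(r_m)}]=e^{2\lambda^2B_m}$,
\[
\E[e^{\lambda^2L_m-\lambda C_m}]=(1-2\lambda-2\lambda^2)^{-d_m/2}\,e^{(3\lambda^2-\lambda)B_m}\,e^{-\lambda\ccal m}.
\]
This is at most $q(\lambda)^m$, because $1/9\leqslant1-2\lambda-2\lambda^2<1$, $d_m\leqslant m$ and $3\lambda^2\leqslant\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $q(0)=1$ and $q'(0)=1-\ccal<0$, there is $\lambda\in(0,1/3]$, depending on $\ccal$ only, such that $q:=q(\lambda)<1$. The variables $L_{\widehat m}$ and $C_{\widehat m}$ are integrable because $\mathcal M_N$ is finite. By Jensen's inequality and Lemma \ref{laplace},
\[
\lambda^2\E[L_{\widehat m}]-\lambda\E[C_{\widehat m}]
\leqslant\log\E[e^{\lambda^2L_{\widehat m}-\lambda C_{\widehat m}}]
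\leqslant\log\sum_{m\in\mathcal M_N}\E[e^{\lambda^2L_m-\lambda C_m}]
\leqslant\log\frac q{1-q}.
\]
Moreover, $\widehat m$ minimizes $m\mapsto C_m$, so Proposition \ref{decomposition} gives $\E[C_{\widehat m}]\leqslant\E[C_m]\leqslant B_m+\ccal m$ for every $m\in\mathcal M_N$. Dividing by $\lambda^2N$,
\begin{equation}\label{explicit}
\E[\|\widehat J_{\widehat m,N}-J_0\|_{\qv}^2]\leqslant
\frac1\lambda\min_{m\in\mathcal M_N}\left\{\frac{B_m}N+\pen(m)\right\}
+\frac1{\lambda^2N}\log\frac q{1-q}.
\end{equation}
As $B_m\leqslant L_m$, this proves \eqref{main_1} with $\mathfrak c:=\max\{\lambda^{-1},\lambda^{-2}\log(q/(1-q))\}$.

Under Assumption \ref{A2}, $\|f\|_{\qv}=\|\mu^{1/2}f\|_2$ for every $f\in\mathbb H$. Hence
\[
\|f\|_2^2\leqslant\|\mu^{-1}\|_{\infty,T}\|f\|_{\qv}^2
\quad\text{and}\quad
\frac{B_m}N=\|p_{\mathcal S_m(\mu)}^\perp(\mu^{1/2}J_0)-\mu^{1/2}J_0\|_2^2.
\]
So, \eqref{explicit} also gives \eqref{main_2}, even with $\ccal$ in place of $2+\ccal$.
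\end{proof}

\noindent
For instance, if $\ccal\geqslant6$, one can take $\lambda=1/3$, for which $q=3e^{-\ccal/3}\leqslant3e^{-2}<1/2$. The last term of \eqref{explicit} is then negative, and
\[
\E[\|\widehat J_{\widehat m,N}-J_0\|_{\qv}^2]\leqslant
3\min_{m\in\mathcal M_N}\left\{\min_{J\in\mathcal S_m}\|J-J_0\|_{\qv}^2+\pen(m)\right\}.
\]
This case contains all the values of $\ccal$ allowed by the proof in \cite{MARIE21}.

\medskip\noindent
In \cite{MARIE21}, the lower bound on $\ccal$ appears in the proof and not in the statement. The last proposition, which plays no role in the proof of Theorem \ref{main}, shows that nothing is lost by assuming $\ccal>1$. It is an instance of the minimal penalty phenomenon of Birg\'e and Massart \cite{BM01,BM07}.

\begin{proposition}
Let $0<\ccal\leqslant1$. If $M$ is a Brownian motion, $J_0=0$ and $\mathcal M_N=\{1,\dots,N\}$, then no constant $\mathfrak c$ makes \eqref{main_1} true for every $N$.
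\end{proposition}

\begin{proof}
Here $d_m=m$, $L_m=V_m$ and $C_m=\ccal m-V_m$. By taking $m=1$ in its right-hand side, \eqref{main_1} would imply $\E[L_{\widehat m}]\leqslant3\mathfrak c$. However,
\[
L_{\widehat m}\geqslant-C_{\widehat m}\geqslant-C_N\geqslant V_N-N.
\]
Since $L_{\widehat m}\geqslant0$, it follows that $\E[L_{\widehat m}]\geqslant\sqrt N\,\mathbb P[V_N-N\geqslant\sqrt N]$, which tends to infinity by the central limit theorem.
\end{proof}

\end{document}
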